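\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\FOCUS}{\textup{\textsc{Focus}}}
\newcommand{\SF}{\textup{\textsc{SpringyFocus}}}
\newcommand{\WF}{\textup{\textsc{WeightedFocus}}}
\newcommand{\WSF}{\textup{\textsc{WeightedSpringyFocus}}}
\newcommand{\len}{\mathit{len}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\cst}{\mathrm{cst}}
\newcommand{\idx}{\mathrm{idx}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\Step}{\mathsf{step}}

\title{Propagating the Weighted FOCUS Constraints in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \WF\ and \WSF\ constraints confine the high values in a sequence of $n$ variables to a few intervals of total length at most $z_c$. Their known complete filtering algorithms take $O(n\max(z_c))$ time, which is quadratic in the worst case. We enforce domain consistency on both constraints deterministically in $O(n)$ time and space on a word RAM. This running time is optimal. A simpler version without word-level parallelism takes $O(n\log n)$ time.
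\end{abstract}

\section{Introduction}

In scheduling, the places where costs occur can matter as much as their sum. If overloads must be absorbed by a rented machine, for instance, it pays to gather them into a few rental periods. The \FOCUS\ constraint~\cite{petit} models this requirement. Narodytska, Petit, Siala and Walsh~\cite{npsw} extended it by allowing idle days inside a period and by bounding the total number of rented days. Their most general constraint is defined below. Given a threshold $k$, we call a value \emph{high} if it exceeds $k$ and \emph{low} otherwise.

\begin{definition}[\cite{npsw}]\label{def:wsf}
Let $X=[x_0,\dots,x_{n-1}]$, $y_c$ and $z_c$ be distinct integer variables, and let $k$, $\len\ge1$ and $h\ge0$ be integers. An instantiation satisfies $\WSF(X,y_c,\len,h,k,z_c)$ iff some set of disjoint intervals of $\{0,\dots,n-1\}$ has the following properties:
{\bf(1)}~there are at most $y_c$ intervals;
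{\bf(2)}~every position with a high value lies in an interval;
{\bf(3)}~each interval holds at most $h$ low values;
{\bf(4)}~each interval has length at most $\len$ and has high values at both ends;
{\bf(5)}~the lengths sum to at most $z_c$.
\end{definition}

The case $h=0$ is \WF. Without condition~(5) we obtain \SF, and \FOCUS\ if also $h=0$. These last two constraints have linear-time propagators. For the two weighted constraints, Lemmas~7 and~8 of~\cite{npsw} enforce bounds consistency in $O(n\max(z_c))$ time, using a table with one row for each value of the length budget. We know of no faster propagator. When the budget is a fixed fraction of the horizon, each call takes quadratic time.

Work outside constraint programming gives part of an answer. Minimizing the total length for a given number of intervals is a shortest path problem with a prescribed number of edges and Monge weights. Such problems can be solved by putting a price on every edge and searching for the right price~\cite{blp,ast}. Brank and Ho\v{c}evar~\cite{bh} apply this method to related interval problems. Chi and Lian~\cite{cl} recently obtained $O(n\log n)$ time for arbitrary real Monge weights. In our setting these methods lead to $O(n\log n)$ time for one optimum. A propagator must also decide which values of each variable have a support. We carry out both tasks in linear time.

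We use the standard word RAM with $\Theta(\log n)$-bit words. Reading, comparing or tightening a domain bound takes constant time.

\begin{theorem}\label{thm:main}
For all values of the parameters, domain consistency, and hence bounds consistency, can be enforced on \WF\ and on \WSF\ by a deterministic word RAM algorithm in $O(n)$ time and space.
\end{theorem}

The time bound is optimal. If $y_c=z_c=0$, the constraint is satisfiable iff every $x_i$ has a low value in its domain, and confirming this requires reading all $n$ domains.

The proof has two parts. Sections~\ref{sec:covers} and~\ref{sec:wsf} show that all supports can be found in a band of linear size around one optimal solution. Section~\ref{sec:search} performs the whole price search in linear time, although a direct test of a single price already takes that long. Technical proofs are in the Appendix.

\section{Covers}\label{sec:covers}

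As in~\cite{petit,npsw}, we label positions by their domains. Position $i$ is in $P$ if all values of $x_i$ are high, in $N$ if all are low, and in $U$ otherwise.

\begin{definition}
An interval is \emph{admissible} if it has at most $\len$ positions, of which at most $h$ are in $N$. A \emph{cover} is a set of disjoint admissible intervals whose union contains $P$. Its \emph{cost} is the sum of their lengths. We write $C(t)$ for the least cost of a cover with at most $t$ intervals, or $\infty$ if there is none. For $i\in U$, we define $C_i^P(t)$ and $C_i^N(t)$ in the same way after moving $i$ to $P$ or to $N$, respectively.
\end{definition}

Every subinterval of an admissible interval is admissible. Put $Y=\min(\max(y_c),n)$ and $Z=\max(z_c)$.

\begin{lemma}\label{lem:support}
The constraint is satisfiable iff $C(Y)\le Z$. In that case the values without a support are exactly:
\begin{enumerate}
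\item the values $t$ of $y_c$ with $C(t)>Z$, and the values of $z_c$ below $C(Y)$;
\item for $i\in U$, the high values of $x_i$ if $C_i^P(Y)>Z$, and its low values if $C_i^N(Y)>Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The intervals that witness a solution form a cover. Conversely, take a cover, trim the positions of $N$ from both ends of each interval, and discard empty intervals. Give a high value to each covered position outside $N$ and a low value to every other position. Conditions (2)--(4) then hold. So $y_c=t$, $z_c=z$ extends to a solution iff $C(t)\le z$. Now $C$ is nonincreasing and is constant from $n$ on, which gives the first claim and item~1. Fixing $x_i$ changes no label if $i\notin U$, and moves $i$ to $P$ or $N$ otherwise. This settles the values of $X$.
\end{proof}

\begin{example}\label{ex:one}
Let $n=9$, $\len=4$, $P=\{0,3,5,8\}$ and $N=\emptyset$. The only cover with two intervals is $\{[0,3],[5,8]\}$, so $C(2)=8$. The cheapest one with three is $\{[0,0],[3,5],[8,8]\}$, so $C(3)=5$. Finally $C(4)=4$. The second cover does not refine the first, so optimal covers cannot be built by successive splits.
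\end{example}

\paragraph{Exchange principle}
We encode covers so that they can be combined coordinate by coordinate. A \emph{chain} is a nondecreasing integer sequence $c=(c_j)_{j\in\mathbb Z}$, equal to $0$ for all small $j$ and to $n$ for all large $j$, whose \emph{segments} $[c_j,c_{j+1})$ satisfy two rules. Segment $j$ is admissible if $j$ is odd, and is disjoint from $P$ if $j$ is even. Segments may be empty. The cost $\cst(c)$ is the total length of the odd segments.

For $a\le b$, we say that $c$ has \emph{frame} $(a,b)$ if $c_{2a}=0$ and $c_{2b+1}=n$. Its nonempty odd segments then form a cover with at most $b-a$ intervals, and every such cover arises from a chain with this frame. The shift $(\sigma c)_j=c_{j-2}$ keeps the cost and turns frame $(a,b)$ into $(a+1,b+1)$. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. The next two lemmas are the usual uncrossing and convexity arguments for Monge paths~\cite{blp,ast}, stated for chains.

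\begin{lemma}\label{lem:exchange}
Let $c$ and $c'$ be chains with frames $(a,b)$ and $(a',b')$. Then $c\wedge c'$ is a chain with frame $(\max(a,a'),\max(b,b'))$, and $c\vee c'$ is a chain with frame $(\min(a,a'),\min(b,b'))$. Moreover,
\[
\cst(c\wedge c')+\cst(c\vee c')=\cst(c)+\cst(c').
\]
\end{lemma}
\begin{proof}
Segment $j$ of $c\wedge c'$ lies inside segment $j$ of the chain with the smaller $j$th coordinate. Segment $j$ of $c\vee c'$ lies inside segment $j$ of the chain with the larger $(j+1)$st coordinate. Both rules pass to subintervals, so the two sequences are chains. The frames follow from the definition. The cost identity follows from $c\wedge c'+c\vee c'=c+c'$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $t_1\le t\le t_2$. From covers with at most $t_1$ and at most $t_2$ intervals we can build, in $O(t_2+1)$ time, covers with at most $t$ and at most $t_1+t_2-t$ intervals and the same total cost. In particular, $C$ is convex.
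\end{lemma}
\begin{proof}
Encode the given covers with frames $(t-t_1,t)$ and $(0,t_2)$. Lemma~\ref{lem:exchange} gives chains with frames $(0,t)$ and $(t-t_1,t_2)$. For $t_1=t-1$ and $t_2=t+1$ this yields $2C(t)\le C(t-1)+C(t+1)$.
\end{proof}

\section{Weighted Springy FOCUS}\label{sec:wsf}

We now build the propagator. It applies to every $h\ge0$, so \WF\ needs no separate treatment.

\paragraph{Pricing principle}
Suppose that $P\neq\emptyset$. For a \emph{price} $\lambda\ge0$ let
\[
\Psi(\lambda)=\min_t\,\bigl(C(t)+\lambda t\bigr).
\]
Let $t_0$ be the least $t$ with $C(t)<\infty$. For $t\ge t_0$ the savings $C(t)-C(t+1)$ are nonincreasing integers in $[0,n]$. For an integer $\lambda\ge0$, let $q(\lambda)$ be the least $t\ge t_0$ whose saving is at most $\lambda$. Then $q$ is nonincreasing, $q(n)=t_0$, and $q(0)$ minimizes $C$. The number $q(\lambda)$ attains the minimum in $\Psi$ at every price in $[\lambda,\lambda+1]$, and it is the only minimizer at price $\lambda+\frac12$. Hence
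\begin{equation}\label{eq:q}
q(\lambda)=\Psi(\lambda+1)-\Psi(\lambda),\qquad C(q(\lambda))=\Psi(\lambda)-\lambda q(\lambda).
\end{equation}
For $\lambda\ge1$, the function $C$ is linear with slope $-\lambda$ on $[q(\lambda),q(\lambda-1)]$.

Write $P=\{\pi_1<\dots<\pi_m\}$. The \emph{gaps} are $g_v=\pi_{v+1}-\pi_v-1$ for $1\le v<m$, and $g_m=0$. They sum to at most $n$. For $1\le v\le m$, let $\pa(v)$ be the least $u\in[0,v-1]$ such that $[\pi_{u+1},\pi_v]$ is admissible. This function is nondecreasing, and one scan computes it. A \emph{route} is a sequence $0=v_0<v_1<\dots<v_s$ with $\pa(v_j)\le v_{j-1}$ for all $j\ge1$.

Any cover can be trimmed until all its endpoints are in $P$. The trimmed covers correspond to the routes ending at $m$: the intervals are $[\pi_{v_{j-1}+1},\pi_{v_j}]$, and the cost is $\pi_m-\pi_1+1-\sum_{j\ge1}g_{v_j}$. Therefore $\Psi(\lambda)=\pi_m-\pi_1+1+F(m)$, where
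\begin{equation}\label{eq:F}
F(0)=0,\qquad F(v)=\lambda-g_v+\min_{\pa(v)\le u<v}F(u).
\end{equation}
Both ends of the window move to the right. The standard monotone queue thus evaluates~\eqref{eq:F}, and finds a cover attaining $\Psi(\lambda)$, in $O(n)$ time.

\begin{lemma}[price search]\label{lem:search}
Consider a constant-time test on the pair $(q(\lambda),C(q(\lambda)))$ that, once true, stays true as $\lambda$ grows. In $O(n)$ time we can find the least integer $\lambda\in[0,n]$ that passes the test, or report that there is none.
\end{lemma}

Binary search with~\eqref{eq:q} and~\eqref{eq:F} does this in $O(n\log n)$ time. The linear bound is proved in Section~\ref{sec:search}.

\paragraph{Bounds disentailment}
Two searches decide satisfiability and filter both cost variables.

\begin{lemma}\label{lem:cost}
In $O(n)$ time we can compute $C(Y)$ and, if $C(Y)\le Z$, both a cheapest cover with at most $Y$ intervals and the least $t$ with $C(t)\le Z$.
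\end{lemma}
\begin{proof}
If $P=\emptyset$, the empty cover is optimal for every $t\ge0$. Otherwise find the least $\lambda$ with $q(\lambda)\le Y$. If there is none, then $Y<t_0$ and $C(Y)=\infty$. If $\lambda=0$, then~\eqref{eq:F} at price $\frac12$ gives the required cover. In the remaining case put $t_1=q(\lambda)$ and $t_2=q(\lambda-1)$, so that $t_1\le Y<t_2$. The prices $\lambda\pm\frac12$ give cheapest covers with $t_1$ and $t_2$ intervals. Apply Lemma~\ref{lem:convex} with $t=Y$. Since $C$ is linear on $[t_1,t_2]$, the two new covers have total cost $C(Y)+C(t_1+t_2-Y)$. So both are cheapest.

Next find the least $\lambda$ with $C(q(\lambda))>Z$. If there is none, the least $t$ with $C(t)\le Z$ is $q(n)$. Otherwise $\lambda\ge1$, because $C(q(0))\le C(Y)\le Z$. By linearity on $[q(\lambda),q(\lambda-1)]$, the answer is $q(\lambda)+\lceil(C(q(\lambda))-Z)/\lambda\rceil$.
\end{proof}

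\paragraph{Domain consistency}
Assume that the constraint is satisfiable, and fix a cheapest chain $c^*$ with frame $(0,Y)$. Relabelling one position may move many intervals of the optimum. We show that no endpoint has to move past more than four endpoints of $c^*$. This adapts the interlacing of optimal polygons~\cite{bddg,smawk}, which Chi and Lian~\cite{cl} use to change the number of edges of an optimal path by one.

\begin{lemma}[band]\label{lem:band}
Move one position $i\in U$ to $P$ or to $N$. If the new instance has a chain with frame $(0,Y)$, then some cheapest such chain $c$ satisfies $c^*_{j-4}\le c_j\le c^*_{j+4}$ for all $j$.
\end{lemma}
\begin{proof}
Every chain of the new instance is a chain of the old one. Call these chains \emph{good}. Let $\idx(c)$ be the index of the segment of $c$ that contains $i$. If $i$ is moved to $P$, a chain is good iff this segment is odd. If $i$ is moved to $N$, a chain is good iff this segment is even or contains fewer than $h$ of the original positions of $N$. In both cases goodness is preserved if the segment shrinks while keeping its index and still containing $i$.

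Let $c$ be good, let $j=\idx(c)$, and let $c'$ be any chain. If $\idx(c')<j$, then $c'_j>i\ge c_j$. Segment $j$ of $c\wedge c'$ then contains $i$ and lies inside segment $j$ of $c$. If $\idx(c')>j$, then $c'_{j+1}\le i<c_{j+1}$, and the same holds for $c\vee c'$. Thus
\begin{equation}\label{eq:good}
\idx(c')<\idx(c)\ \Rightarrow\ c\wedge c'\text{ is good},\qquad
\idx(c')>\idx(c)\ \Rightarrow\ c\vee c'\text{ is good},
\end{equation}
and in each case the index of $c$ is kept.

Now let $c$ be a cheapest good chain with frame $(0,Y)$, and let $c'=\sigma^dc^*$ for an integer $d$. By Lemma~\ref{lem:exchange}, both $c\wedge c'$ and $c\vee c'$ have frames of the form $(a,a+Y)$. Each therefore costs at least $C(Y)=\cst(c')$, and by the cost identity each costs at most $\cst(c)$. Also $\idx(c')=j^*+2d$, where $j^*=\idx(c^*)$.

If $\idx(c)\ge j^*+3$, replace $c$ by $\sigma^{-1}(c\wedge\sigma c^*)$. If $\idx(c)\le j^*-3$, replace $c$ by $\sigma(c\vee\sigma^{-1}c^*)$. By~\eqref{eq:good}, the result is again a cheapest good chain with frame $(0,Y)$, and its index is closer to $j^*$ by two. So we may assume $|\idx(c)-j^*|\le2$.

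Finally, replace $c$ by $c\wedge\sigma^{-2}c^*$, and then by $c\vee\sigma^2c^*$. Both steps keep the frame $(0,Y)$. By~\eqref{eq:good} they keep goodness, and they do not raise the cost. The result satisfies the required inequalities.
\end{proof}

The band does not depend on $i$, so one pair of tables serves all variables. We read the supports from these tables with the following routine, proved in the Appendix.

\begin{lemma}\label{lem:span}
Let $J$ be an interval of integers, let $\varphi,\psi:J\to\mathbb Z\cup\{\infty\}$, and let $\rho:J\to J$ be nondecreasing with $\rho(u)\ge u$. The values $\min\{\varphi(u)+\psi(v):u\le i<v\le\rho(u)\}$ for all $i\in J$ can be computed in $O(|J|)$ total time.
\end{lemma}

\begin{lemma}\label{lem:filter}
Given $c^*$, the values $C_i^P(Y)$ and $C_i^N(Y)$ for all $i\in U$ can be computed in $O(n)$ total time.
\end{lemma}
\begin{proof}
For $u\in[0,n]$, let $\rho_0(u)$ be the largest $v\le n$ such that $[u,v)$ avoids $P$, and let $\rho_1(u)$ be the largest $v\le n$ such that $[u,v)$ is admissible. If $h\ge1$, define $\rho_1^-$ like $\rho_1$ with $h-1$ in place of $h$. These functions are nondecreasing and take $O(n)$ time to compute. The rule for segment $j$ reads $c_j\le c_{j+1}\le\rho_{j\bmod2}(c_j)$. A chain with frame $(0,Y)$ costs $\sum_{j=1}^{2Y}(-1)^jc_j$.

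Put $B_0=\{0\}$, $B_{2Y+1}=\{n\}$, and $B_j=[c^*_{j-4},c^*_{j+4}]$ for $1\le j\le2Y$. By Lemma~\ref{lem:band} we may require $c_j\in B_j$. Under this requirement and the segment rules, define
\[
f_j(u)=\min_{c_0,\dots,c_j:\ c_j=u}\ \sum_{s=1}^{j}(-1)^sc_s,
\qquad
\bar f_j(u)=\min_{c_j,\dots,c_{2Y+1}:\ c_j=u}\ \sum_{s=j}^{2Y}(-1)^sc_s,
\]
where an empty minimum is $\infty$. For $0\le j\le2Y$, the interval $J_j=[c^*_{j-4},c^*_{j+5}]$ contains $B_j$ and $B_{j+1}$. Computing $f_{j+1}$ from $f_j$, or $\bar f_j$ from $\bar f_{j+1}$, is a sliding window minimum and takes $O(|J_j|)$ time.

The least cost of a chain in the band whose segment $j$ contains $i$ is
\[
\min\{f_j(u)+\bar f_{j+1}(v):u\le i<v\le\rho(u)\},\qquad \rho=\rho_{j\bmod2}.
\]
Lemma~\ref{lem:span}, with $\rho$ capped at $\max J_j$, gives this value for all $i\in J_j$ in $O(|J_j|)$ time. It is $\infty$ for other $i$. By the description of good chains in the proof of Lemma~\ref{lem:band}, $C_i^P(Y)$ is the least of these values over odd $j$. Likewise $C_i^N(Y)$ is the least over even $j$ and, if $h\ge1$, over odd $j$ with $\rho=\rho_1^-$. The total time is linear because $\sum_j|J_j|\le9n+2Y+1$.
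\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:cost}, and fail if $C(Y)>Z$. Otherwise encode the cover it returns as $c^*$ and apply Lemma~\ref{lem:filter}. Remove the values listed in Lemma~\ref{lem:support}, which takes one bound update per variable at most. No solution is lost, so every remaining value keeps its support. Time and space are $O(n)$.
\end{proof}

\begin{example}
In Example~\ref{ex:one} we have $q(0)=4$, $q(1)=q(2)=3$ and $q(3)=2$. Let $Y=3$. Then $C(Y)=5$, $C_4^N(Y)=6$, and $C_i^P(Y)=6$ for $i\in\{1,2,6,7\}$. If $Z=5$, the propagator forces $x_4$ to be high and $x_1,x_2,x_6,x_7$ to be low. If $Z=6$, it removes no value from $X$.
\end{example}

\section{Price Search}\label{sec:search}

It remains to prove Lemma~\ref{lem:search}. We preprocess the instance so that later tests take sublinear time, a strategy that Frederickson~\cite{fred} used for partitioning problems. Let $\ell=\lceil\log_2n\rceil$ and
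\[
p=\lceil\ell^{1/8}\rceil,\quad
H=\bigl\lfloor\varepsilon\sqrt{\ell/\log\ell}\bigr\rfloor,\quad
R=\lceil\ell^{5/4}\rceil,\quad
S=\ell^5,\quad G=\ell^8,\quad \Lambda=\ell^{10}.
\]
The constant $\varepsilon>0$ is fixed in the proof of Lemma~\ref{lem:program}. For $n$ below a constant we use binary search. So we may assume that $n$ is large, and in particular that
\[
2\le p\le H,\qquad R\le H^3,\qquad (R+2)G<\Lambda\le n.
\]
We test $p$ prices at a time, by one method below $\Lambda$ and by another above it. The four lemmas of this section are proved in the Appendix.

\paragraph{A layered graph}
Fix an integer price $\lambda$ and put $w_v=\max(0,\lambda-g_v)$. The \emph{weight} of a route is $\sum_{j\ge1}w_{v_j}$. Define a graph on $0,\dots,m$ with two arcs for each $v\ge1$: a \emph{jump} $\pa(v)\to v$ of length $w_v$, and a \emph{back arc} $v\to v-1$ of length $0$.

The jumps form a tree rooted at $0$. Let the \emph{layer} $L_t$ consist of the vertices of depth $t$, for $0\le t\le T$. Since $\pa$ is nondecreasing, so is the depth. The layers are therefore consecutive intervals. Put $e_t=\max L_t$. The back arc from $\min L_{t+1}$ to $e_t$ is called a \emph{wrap}. For $v\in L_t$, let $d_t(v)$ be the distance from $0$ to $v$ in the subgraph induced by $L_0\cup\dots\cup L_t$. Write $\mathrm{dist}_{a,b}$ for distances in the subgraph induced by $L_a\cup\dots\cup L_b$.

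\begin{lemma}\label{lem:graph}
The value $d_t(v)$ is the least weight of a route ending in $[v,e_t]$. Moreover,
\begin{align}
\Psi(\lambda)&=\pi_m-\pi_1+1+d_T(m)-\sum_{v=1}^m\max(0,g_v-\lambda),\label{eq:psi}\\
d_b(v)&=\min_{u\in L_a}\bigl(d_a(u)+\mathrm{dist}_{a,b}(u,v)\bigr)\qquad(a<b,\ v\in L_b).\label{eq:compose}
\end{align}
\end{lemma}

By counting the gaps of each size, we tabulate the sum in~\eqref{eq:psi} for all $\lambda\le n+1$ in $O(n)$ time. The task is then to compute $d_T(m)$.

\paragraph{Low prices}
Distances within a layer differ by at most $\lambda$. When the prices are low, the differences for $p$ prices fit in one word.

\begin{lemma}\label{lem:low}
The values of $\Psi$ at any $p$ integers in $[0,\Lambda+1]$ can be computed in $O(n)$ total time.
\end{lemma}

\paragraph{Register programs}
Distances without wraps can be computed by a depth-first traversal that keeps one number per layer. We treat this traversal as a program.

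\begin{definition}
A \emph{program} acts on registers $r_0,\dots,r_{R+1}$, initially $\infty$, and reads a sequence of inputs. Each input is $\infty$ or an integer of $O(\log n)$ bits. The program is a sequence of instructions of three kinds:
\[
\In(t):\ r_t\gets\min(r_t,\text{next input}),\qquad
\Step(t,w):\ r_t\gets\min(r_t,r_{t-1}+w),\qquad
\Out(t):\ \text{output }r_t.
\]
It is \emph{small} if it has at most $\ell^6$ instructions and every constant $w$ is an integer in $[0,G]$.
\end{definition}

\begin{lemma}\label{lem:program}
After a table has been built once in $O(n)$ time, the following holds. A small program with $s$ instructions, of which $\tau$ are $\In$ or $\Out$, can be compiled in $O(s+R)$ time. For any $1\le\kappa\le H$, it can then be run on $\kappa$ input sequences in $O(s/H^2+\tau\kappa\log\ell+1)$ total time.
\end{lemma}

The proof executes many instructions with one table lookup, as in the Four Russians method~\cite{adkf,hpv,mp}. The term $s/H^2$ does not depend on $\kappa$. This is why it helps to test several prices together.

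\paragraph{High prices}
We cut the graph into stretches of about $R$ layers. Programs do not handle wraps, and small programs do not handle gaps larger than $G$. There are at most $n/G$ such gaps, so we can afford to treat their surroundings explicitly. In a stretch with no large gap, a high price makes a second wrap useless. If the stretch also has few vertices, one small program computes its distances. In the other stretches we replace pieces of polylogarithmic size by the distances between their boundary vertices, as is done for planar graphs~\cite{fr,insw}. These distances are computed once for all high prices.

\begin{lemma}\label{lem:high}
After $O(n)$ preprocessing, the values of $\Psi$ at any $p$ integers in $[\Lambda,n+1]$ can be computed in $O(n\log\ell/\ell)$ total time.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Test the prices $n$ and $\Lambda$ with~\eqref{eq:q} and~\eqref{eq:F}. This tells us whether the answer exists, and whether to search $[0,\Lambda]$ or $[\Lambda,n]$. In each round we test $p$ evenly spaced candidates, which shrinks the range by a factor $\Omega(p)$. By~\eqref{eq:q}, a round needs two batches of $p$ values of $\Psi$. In the low range there are $O(\log\Lambda/\log p)=O(1)$ rounds, each taking $O(n)$ time by Lemma~\ref{lem:low}. In the high range there are $O(\ell/\log p)=O(\ell/\log\ell)$ rounds, each taking $O(n\log\ell/\ell)$ time by Lemma~\ref{lem:high}. The total is $O(n)$ in both cases.
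\end{proof}

\section{Conclusion}

On a word RAM, a bound on the total length adds nothing to the asymptotic cost of propagating \FOCUS\ or \SF: all four constraints of the family admit complete filtering in linear time. The constants in Section~\ref{sec:search} make that construction one of theoretical interest. For a solver, the natural choice is Section~\ref{sec:wsf} with ordinary binary search, which takes $O(n\log n)$ time and $O(n)$ space. We have not evaluated it experimentally.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:span}}

We use prefix and suffix minima in blocks, as for sliding window filters~\cite{gw}. Cut $J$ into blocks from left to right, letting the block that starts at $e$ end at $\rho(e)$. Call a pair $u<v$ \emph{allowed} if $v\le\rho(u)$. Since $\rho$ is nondecreasing, every pair inside one block is allowed, and every allowed pair lies in one block or in two adjacent blocks. Compute the prefix and suffix minima of $\varphi$ and $\psi$ in each block. For $i$ in a block $K$, the allowed pairs with $u\le i<v$ fall into three cases.

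\textbf{Case 1.} Both $u$ and $v$ are in $K$. The optimum is a prefix minimum of $\varphi$ plus a suffix minimum of $\psi$.

\textbf{Case 2.} Only $u$ is in $K$. For a given $u$, the allowed $v$ form a prefix of the next block, so the best sum for $u$ takes constant time. A prefix minimum of these sums over $K$ answers every $i$.

\textbf{Case 3.} Only $v$ is in $K$. For a given $v$, the allowed $u$ form a suffix of the previous block. This suffix shrinks as $v$ grows, so one scan finds the best sum for every $v$. A suffix minimum of these sums over $K$ answers every $i$.

Each block is scanned a constant number of times.\qed

\section{Proof of Lemma~\ref{lem:graph}}

A route ending in $[v,e_t]$ gives a walk whose length is the weight of the route. From $v_{j-1}$ we follow back arcs to $\pa(v_j)$ and jump to $v_j$, and at the end we follow back arcs to $v$. Conversely, take a walk from $0$ to $v$ in $L_0\cup\dots\cup L_t$, and select the vertices that exceed all earlier ones. Each selected vertex other than $0$ is entered by its jump, from a vertex no larger than the previously selected one. So the selected vertices form a route ending in $[v,e_t]$. Lengths are nonnegative, so its weight is at most the length of the walk. This proves the first claim.

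For~\eqref{eq:psi}, note that $\lambda-g_v=w_v-\max(0,g_v-\lambda)$. Every route ending at $m$ thus satisfies
\[
\sum_{j\ge1}(\lambda-g_{v_j})\ \ge\ \sum_{j\ge1}w_{v_j}-\sum_{v=1}^m\max(0,g_v-\lambda),
\]
with equality if it contains every $v$ with $g_v>\lambda$. Inserting these vertices keeps it a route, since $\pa$ is nondecreasing, and does not change its weight. Now minimize over routes and use~\eqref{eq:F}.

In~\eqref{eq:compose}, concatenation of walks gives ``$\le$''. For the converse, take a route attaining $d_b(v)$. The depth grows by at most one at each step, so the route meets $L_a$. Let $u$ be its last vertex there. The part up to $u$ weighs at least $d_a(u)$. The rest gives, as above, a walk from $u$ to $v$ inside $L_a\cup\dots\cup L_b$.\qed

\section{Proof of Lemma~\ref{lem:low}}

Let $\mu_t=d_t(\min L_t)$, the least weight of a route ending in $L_t$. We have $\mu_0=d_0(0)=0$, and for $t\ge1$,
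\[
\mu_t=\min_{u\in L_t}\bigl(w_u+d_{t-1}(\pa(u))\bigr),\qquad
d_t(v)=\min_{v\le u\le e_t}\bigl(w_u+\min\{d_{t-1}(\pa(u)),\mu_t\}\bigr).
\]
The first identity comes from stopping a route at its first vertex in $L_t$. In the second, ``$\ge$'' holds because the predecessor of $u$ on a route lies in $[\pa(u),e_{t-1}]$ or in $L_t$. The inequality ``$\le$'' holds because back arcs lead from $\min L_t$ to $\pa(u)$ and from $u$ to $v$. It follows that $0\le d_t(v)-\mu_t\le\lambda$ and $0\le\mu_t-\mu_{t-1}\le2\lambda$.

Store only the differences $d_t(v)-\mu_t$. Working relative to $\mu_{t-1}$, we process layer $t$ by a sequence of $O(|L_t|)$ additions, subtractions and minima of numbers in $[0,3\lambda]$. The sequence is the same for every price, so we run it on vectors with one coordinate per price. We sum the increments $\mu_t-\mu_{t-1}$ in one more vector. After every $p$ layers, and at the end, we empty this vector into $p$ ordinary counters in $O(p)$ time.

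All coordinates are at most $3p(\Lambda+1)$, so a vector has $O(p\log\ell)=o(\log n)$ bits. In $o(n)$ time we can tabulate the coordinatewise sum, minimum and truncated difference $\max(0,\cdot-\cdot)$ of two vectors, as well as the constant vectors. The vector of the $w_v$ is the truncated difference of the price vector and the constant vector $\min(g_v,\Lambda+1)$. Each vector operation thus takes constant time, and we obtain all $p$ values of $d_T(m)$ in $O(n)$ time.\qed

\section{Proof of Lemma~\ref{lem:program}}

\paragraph{Shortening the inputs}
Put $B=(R+1)G$. Each $\Step$ carries a value to the next register and adds at most $G$. So every value computed is a minimum of terms ``input number $j$ plus $\delta$'' with $0\le\delta\le B$. The set of pairs $(j,\delta)$ depends only on the program.

Consider one input sequence, and sort its distinct finite values as $z_1<z_2<\cdots$. Replace $z_j$ by $z'_j$, where $z'_1=0$ and
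\[
z'_{j+1}=z'_j+\min(z_{j+1}-z_j,\ B+1).
\]
For $i<j$, the differences $z_j-z_i$ and $z'_j-z'_i$ are either equal or both larger than $B$. Hence, for all $i,j$ and all $\delta,\delta'\in[0,B]$,
\begin{equation}\label{eq:order}
z_i+\delta\le z_j+\delta'\iff z'_i+\delta\le z'_j+\delta'.
\end{equation}
So the same terms attain each minimum before and after the replacement.

To recover a finite output from its new value $o$, find the largest $j$ with $z'_j\le o$. We have $o=z'_i+\delta$ for a minimizing term, so $j\ge i$ and $o-z'_j\in[0,B]$. By~\eqref{eq:order}, the true output $z_i+\delta$ equals $z_j+(o-z'_j)$. Infinite outputs are unchanged. Sorting and binary searches take $O(\tau\log\ell)$ time per input sequence. All finite numbers in the run are now at most $\tau(B+1)\le\ell^{16}$, so they have $O(\log\ell)$ bits.

\paragraph{Reducing the number of registers}
Choose a residue class modulo $H$ such that at most $s/H$ instructions write to registers with an index in this class. Cut the list of registers into groups after each such register. A group has at most $H$ registers. The only other register that its instructions read is the last one of the preceding group.

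We run the groups one after another, using a first-in first-out queue. A group executes, in their original order, the instructions whose index $t$ belongs to it. It also keeps a copy of the last register $r$ of the preceding group. For each instruction that writes to $r$, the preceding group pushes the new value of $r$. The current group pops this value into its copy at the corresponding place in the original order. Each group pops exactly the values pushed by its predecessor, in the same order, so all computed values are unchanged. A group starts by resetting its registers and its copy to $\infty$. Groups with nothing to execute are omitted.

The result is one sequence of $O(s)$ instructions on $H+1$ local registers. Each instruction has a code of $O(\log\ell)$ bits. Call $\In$, $\Out$, push and pop \emph{transfers}. There are at most $\tau+2s/H$ of them. The inputs and outputs now occur in a different order, which we record. Bucketing the instructions by group builds all this in $O(s+R)$ time.

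\paragraph{Tabulation}
Cut the sequence greedily into \emph{chunks} with at most $H^2$ instructions and at most $H$ transfers each. There are $O(s/H^2+\tau/H+1)$ chunks. Storing their codes completes the compilation.

We run the program on vectors with $H$ coordinates, one for each input sequence. Unused coordinates hold $\infty$. The inputs, the outputs and the queue are stored as packed bit strings, so $O(\ell)$ consecutive bits can be read or appended in constant time. Reordering and packing the inputs takes $O(\tau\kappa)$ time, and so does the reverse operation on the outputs.

Suppose that a chunk has $j$ pops. Remove the first $j$ vectors from the queue, or all of them if there are fewer, and use them as the initial content of a local queue. Execute the chunk with this local queue, and append what remains in it to the main queue. This is correct. If the main queue held at least $j$ vectors, the pops receive exactly the first $j$ of them. Otherwise the local queue is the whole queue during the chunk.

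The effect of a chunk is determined by its code, the $H+1$ registers, at most $H$ input vectors and at most $H$ queue vectors. This key has $O(H^2\log\ell)$ bits, with a constant independent of $\varepsilon$. The same bound holds for the result, which consists of the new registers, the outputs and the remaining local queue. Fix $\varepsilon$ so that both have at most $\ell/2$ bits. There are then $O(\sqrt n)$ keys, and direct simulation fills the table in $\sqrt n\,\ell^{O(1)}=O(n)$ time. The table does not depend on the program. With it each chunk takes constant time, which gives the stated bound.\qed

\section{Proof of Lemma~\ref{lem:high}}

\paragraph{Epochs}
As in the shifting technique~\cite{baker}, choose a residue class modulo $R$ such that the layers with an index in this class have at most $(m+1)/R$ vertices in total. Mark these layers, and also $L_0$ and $L_T$. For consecutive marked layers $L_a$ and $L_b$, the subgraph induced by $L_a\cup\dots\cup L_b$ is an \emph{epoch}. Put $\beta=b-a\le R$, and call $L_{a+t}$ \emph{row} $t$ of the epoch. The vertices of $L_a$ are its \emph{roots}. Its \emph{targets} are the vertices of $L_b$, except that the last epoch has the single target $m$. There are $O(n/R)$ epochs. Together they have $O(n)$ vertices and $O(n/R)$ roots and targets.

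We process the epochs in order, for all $p$ prices together. Given $d_a$ on the roots, we must find $d_b$ on the targets. Define the \emph{value} of a walk in the epoch that starts at a root $u$ as $d_a(u)$ plus its length. By~\eqref{eq:compose}, $d_b(v)$ is the least value of a walk to $v$.

\paragraph{The program of an epoch}
The jumps of an epoch form a forest. List its vertices in preorder, taking roots and children in decreasing order. Since $\pa$ is nondecreasing, induction on the rows shows that each row is listed in decreasing order. When a vertex $v$ of row $t\ge1$ is listed, the latest listed vertex of row $t-1$ is $\pa(v)$.

Turn the list into a program. A root $u$ gives $\In(0)$, with input $d_a(u)$. A vertex $v$ of row $t\ge1$ gives $\Step(t,w_v)$, followed by $\Out(t)$ if $v$ is a target. The only arcs into $v$ come from $v+1$ and $\pa(v)$. By induction, just after the instruction of a vertex $v$ of row $t$, register $r_t$ holds the least value of a walk to $v$ without wraps.

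Cut the list into \emph{pieces} of $S$ consecutive vertices, the last one possibly shorter. A piece is \emph{heavy} if it contains a non-root $v$ with $g_v>G$, and \emph{light} otherwise. An epoch is \emph{simple} if it consists of one light piece. The gaps sum to at most $n$, and a vertex is a non-root in at most one epoch. So there are at most $n/G$ heavy pieces. A non-simple epoch with a light piece has more than $S$ vertices. Hence the non-simple epochs contain $O(n/S)$ light pieces in total.

\paragraph{Removing the price}
For $\lambda\ge\Lambda$, every non-root $v$ of a light piece has $w_v=(\lambda-G)+(G-g_v)$. Store $r_t-t(\lambda-G)$ in place of $r_t$. Then $\Step(t,w_v)$ becomes $\Step(t,G-g_v)$, whose constant lies in $[0,G]$ and does not depend on $\lambda$. The price only affects the inputs and outputs: we subtract $t(\lambda-G)$ from each input to $r_t$ and add it to each output from $r_t$.

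Every program run below has $O(S)$ instructions and takes its steps from one light piece. After this substitution it is small. We compile it once, and Lemma~\ref{lem:program} runs it for the $p$ prices as $p$ input sequences.

\paragraph{Simple epochs}
A walk from a root to a target $v$ with $j$ wraps has exactly $\beta+j$ jumps. In a simple epoch each jump has length between $\lambda-G$ and $\lambda$. Suppose that $j\ge2$. The first wrap ends at some $e_t$. From there we can instead visit $e_{t+1},\dots,e_b$ and then $v$, with no further wrap. The new walk has length at most $(\beta+1)\lambda$. This is less than $(\beta+2)(\lambda-G)$, because $\lambda>(R+2)G$. So optimal walks have at most one wrap.

Append to the program of the epoch a second copy, with the $\In$ instructions deleted and every register index increased by one. When this copy starts, $r_{\beta+1}=\infty$. For $t<\beta$, register $r_{t+1}$ holds the wrap-free value of $\min L_{a+t+1}$, which is the tail of the wrap into row $t$. In particular $r_1$, which the second copy never changes, is the least value of a walk with exactly one wrap to any given root. The same induction as before now shows that, after the second instruction of a vertex $v$ of row $t\ge1$, register $r_{t+1}$ holds the least value of a walk to $v$ with exactly one wrap. For each target $v$, the smaller of its two outputs is $d_b(v)$.

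\paragraph{Other epochs}
Number the pieces of the epoch $1,\dots,Q$. We build a network on the vertices of the epoch, a source, and \emph{gates} $(i,t)$ for $0\le i\le Q$ and $0\le t\le\beta$. Gate $(i,t)$ stands for register $r_t$ after piece $i$. While listing piece $i$, let the \emph{current node} of row $t$ be the latest listed vertex of that row in the piece, or gate $(i-1,t)$ if there is none. The arcs are as follows.
\begin{itemize}
\item Just before it is listed, a vertex $v$ of row $t$ receives an arc of length $0$ from the current node of row $t$. If $t\ge1$, it also receives an arc of length $w_v$ from the current node of row $t-1$. If $t=0$, it receives an arc of length $d_a(v)$ from the source.
\item At the end of piece $i$, gate $(i,t)$ receives an arc of length $0$ from the current node of row $t$.
\item For $t<\beta$, gate $(0,t)$ receives an arc of length $0$ from gate $(Q,t+1)$.
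\end{itemize}
Each gate has at most one incoming arc, of length $0$. Contract these arcs and discard the unreachable gate $(0,\beta)$. What remains is the epoch, wraps included, together with the source arcs. Thus $d_b(v)$ is the distance in the network from the source to $v$.

We now reduce the network. For each light piece $i$, delete its vertices. Join the source and each gate $(i-1,s)$ to each gate $(i,t)$ by an arc whose length is the distance using only the arcs created for piece $i$. Paths can enter the piece only from the source and the gates $(i-1,\cdot)$, and can leave it only through the gates $(i,\cdot)$. So distances between the remaining nodes are unchanged, and all lengths are still nonnegative.

Two programs give the new lengths. Program $A_i$ consists of $\In(0),\dots,\In(\beta)$, then the instructions of the piece, and then $\Out(0),\dots,\Out(\beta)$. Its first inputs are labels for the gates $(i-1,\cdot)$. It relaxes the arcs created for piece $i$ in topological order, and outputs the resulting labels of the targets in the piece and of the gates $(i,\cdot)$. Program $A'_i$ is $A_i$ without the piece's own $\In$ and $\Out$ instructions.

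During preprocessing we run $A'_i$, with the constants $G-g_v$, on $\beta+1$ input sequences. Sequence $s$ gives $0$ to $r_s$ and $\infty$ to the other registers. Let $M_i[s,t]$ be the output from $r_t$. At every price $\lambda\ge\Lambda$, the arc from $(i-1,s)$ to $(i,t)$ has length $M_i[s,t]+(t-s)(\lambda-G)$. Program $A'_i$ has only $O(R)$ inputs and outputs. Taking the sequences $H$ at a time, Lemma~\ref{lem:program} computes $M_i$ in time
\[
O\Bigl(\frac RH\Bigl(\frac S{H^2}+RH\log\ell\Bigr)\Bigr)
=O\Bigl(\frac{SR}{H^3}+R^2\log\ell\Bigr)=O(S).
\]

A batch of prices is handled in three steps.
\begin{enumerate}
\item For each light piece $i$, run $A_i$ with gate inputs $\infty$ and root inputs $d_a$. This gives the lengths of the arcs from the source to the gates $(i,\cdot)$.
\item For each price, build the reduced network and run Dijkstra's algorithm with a binary heap. This gives the distances to all gates and to the vertices of heavy pieces.
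\item For each light piece $i$, run $A_i$ again with the same root inputs, now taking the distances to the gates $(i-1,\cdot)$ as gate inputs. This gives the distances to the targets in the piece, because a path last enters the piece from one of these gates or from the source.
\end{enumerate}

\paragraph{Complexity}
Over all epochs there are $O(n/R)$ programs. They have $O(n)$ instructions in total, of which $O(n/R+Rn/S)=O(n/R)$ are inputs or outputs. Compiling them takes $O(n)$ time, and so does computing the $O(n/S)$ matrices $M_i$.

The reduced networks have size $O(R^2)$ per light piece and $O(S)$ per heavy piece. By Lemma~\ref{lem:program}, a batch of $p$ prices therefore takes time
\[
O\Bigl(\frac n{H^2}+\frac nR\,p\log\ell+p\ell\,\frac{nR^2}{S}+p\ell\,\frac{nS}{G}\Bigr)
=O\Bigl(\frac{n\log\ell}{\ell}+\frac{n\log\ell}{\ell^{9/8}}+\frac n{\ell^{11/8}}+\frac n{\ell^{15/8}}\Bigr)
=O\Bigl(\frac{n\log\ell}{\ell}\Bigr).
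\]
The last epoch returns $d_T(m)$ for each price, and~\eqref{eq:psi} gives $\Psi$.\qed

\end{document}
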